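\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cond}{Condition}

\title{\Large\textbf{The Infinitesimal Jackknife at Many Query Points:\\ Optimal Rates and Model Comparisons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Infinitesimal Jackknife estimates the covariance between models trained on the same data. It is known to be consistent for an M-estimator and a random forest at a fixed pair of query points, but a comparison of models requires the inverse of a whole covariance matrix. In this paper we determine its accuracy for combinations of M-estimators and ensembles at a growing number $m$ of query points. With $n$ observations and $B$ subsamples of size $k$, drawn with or without replacement, its relative Frobenius error is of order at most $m/\sqrt n+\sqrt{\rho km/n}+\rho m\sqrt n/B$, where $\rho$ measures the nonlinearity of the base learners. A minimax lower bound matches all three terms. We also show that the usual chi-squared comparison of models has the stricter threshold $\rho km^{3/2}=o(n)$, beyond which its size can tend to one although the covariance estimate is consistent. A cross-fitted test is valid throughout the range of consistency.
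\end{abstract}

\section{Introduction}\label{sec:intro}

This paper studies how many predictions of a combination of models can be given a joint measure of uncertainty. The Infinitesimal Jackknife (IJ) estimates variance from the derivatives of a statistic with respect to the weights of the observations [\cite{jaeckel}]. For an ensemble these derivatives are covariances between inbag counts and predictions, so they require no refitting [\cite{efron}, \cite{whe}]. Consistency was proved for the variance of a random forest in \cite{wa} and for the covariance of two forests in \cite{gh}. Our starting point is \cite{gzh}, who proved consistency for the covariance between an M-estimator and a forest and proposed a chi-squared test for comparing models. Their argument treats one entry of the matrix at a time, concerns an ideal forest built without replacement, and bounds an unnormalised error. They found that the estimated matrix readily has negative eigenvalues, limited their tests to five query points, and left the treatment of many points open.

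Other work has sharpened the theory in fixed dimension. Ratio consistency under a dominant H\'ajek projection is established for the IJ in \cite{pms} and for the jackknife in \cite{juergens}. The closest matrix result is \cite{li}, which gives relative consistency of the IJ and a chi-squared limit for one ensemble at a fixed number of points. It allows $k$ proportional to $n$, but requires an asymptotically linear base learner and $B/n\to\infty$. Sampling with replacement is treated in \cite{zmh}, and other approaches to a single prediction appear in \cite{xzs} and \cite{rl}. In growing dimension, \cite{sck} and \cite{rs} construct simultaneous intervals from coordinatewise approximations, which do not control an inverse covariance matrix. Operator norm consistency of a jackknife matrix is proved in \cite{lch} for U-statistics of fixed order.

Here we bound the relative error of the entire bias-corrected IJ matrix, with $m$, $k$ and $B$ all allowed to grow and with only moment conditions on the base learners. We then show that no estimate based on the same information has a better rate. To our knowledge this is the first minimax rate for the covariance matrix of ensemble predictions in growing dimension. We also find the sharp threshold for the test of \cite{gzh}, and give a modification that remains valid beyond it.

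We set up notation in \S\ref{sec:frame}. In \S\ref{sec:ij} we define the estimate and state the upper and lower bounds. Tests are the subject of \S\ref{sec:comp}, and \S\ref{sec:dis} describes what remains open. All proofs are in the Appendix.

\section{Modelling Framework}\label{sec:frame}

The training data $Z_1,\dots,Z_n$ are i.i.d., $n\ge4$, and a subscript $*$ denotes conditioning on them. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, $e_i$ for a coordinate vector, and $\Pi=I_n-\one\one^\top/n$. The symbol $\lesssim$ hides a constant factor. Everything may vary with $n$ except the number of models and the dimension of the parameter $\theta$. We use the following terms.

\begin{itemize}
\item \textbf{M-estimator}: $\hat\theta$ maximises $\sum_i\ell(\theta,Z_i)$ and gives the predictions $\eta(\hat\theta)\in\RR^m$. Its population value is $\theta_0$, and $\mathcal H=\EE\nabla^2\ell(\theta_0,Z)$. Several M-estimators can be stacked into one.

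\item \textbf{Ensemble}: We draw $k\le n$ indices uniformly, with or without replacement, and apply a possibly randomised base learner to the selected observations. The result is $T\in\RR^m$. Let $N\in\RR^n$ hold the inbag counts and put $p=k/n$, $W=N-p\one$ and $w=\EE|W|^2\le k$. From $B$ conditionally independent copies $(W_b,T_b)$ we form $\hat F=B^{-1}\sum_bT_b$. The \emph{ideal} ensemble, denoted by $B=\infty$, is $F=\EE_*T$. We assume $Bk^2\ge n$, which holds in particular if each observation is drawn at least once on average.

\item \textbf{Combination}: Given ensembles $l=1,\dots,q$, drawn independently given the data and each with its own $k_l$ and sampling scheme, let
\[
D=\eta(\hat\theta)+\sum_{l}\hat F_l,\qquad \mu=\eta(\theta_0)+\sum_l\EE T_l .
\]
The M-estimator may be absent. Changing signs gives differences of models, and padding with zeros gives the joint vector of their predictions. Ensembles that share their subsamples count as one.

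\item \textbf{Theoretical covariance}: An M-estimator need not have moments, so we follow \cite{gzh} in linearising it. Let $D^\circ$ be $D$ with $\eta(\hat\theta)$ replaced by $\eta(\theta_0)+\sum_ig_0(Z_i)$, where $g_0(z)=-n^{-1}\nabla\eta(\theta_0)\mathcal H^{-1}\nabla\ell(\theta_0,z)$. Our target is $\Sigma=\cov(D^\circ)$, assumed invertible. It contains the exact sampling and Monte Carlo covariance of the ensembles.
\end{itemize}

\section{Infinitesimal Jackknife}\label{sec:ij}

We store the directional derivatives of each model, divided by $n$, as the rows of an $n\times m$ matrix. The matrix for a combination is the sum of those for its parts.

\subsection{IJ for M-estimators}

Let $\hat{\mathcal H}=n^{-1}\sum_i\nabla^2\ell(\hat\theta,Z_i)$. The matrix $C_0$ for the M-estimator has rows
\[
C_{0,i}=-n^{-1}\nabla\eta(\hat\theta)\hat{\mathcal H}^{-1}\nabla\ell(\hat\theta,Z_i).
\]
We make the usual smoothness assumptions.

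\begin{cond}\label{c:m}
We have $\EE\nabla\ell(\theta_0,Z)=0$, $\|\mathcal H^{-1}\|=O(1)$ and $\hat\theta-\theta_0\xrightarrow{p}0$. On a ball $\Theta_0$ of fixed radius around $\theta_0$, $\nabla\eta$ is Lipschitz and $\nabla^2\ell(\cdot,z)$ is Lipschitz with constant $\gamma(z)$. Also $|\nabla\ell(\theta_0,z)|+\|\nabla^2\ell(\theta_0,z)\|\le\gamma(z)$ and $\EE\gamma(Z)^2=O(1)$.
\end{cond}

\subsection{IJ for Ensembles and Combinations}

For an ensemble define
\[
\hat C=\frac1B\sum_bW_b(T_b-\hat F)^\top,\qquad \hat\zeta=\frac1B\sum_b(T_b-\hat F)(T_b-\hat F)^\top ,
\]
with ideal versions $C=\EE_*[WT^\top]$ and $\zeta=\cov_*(T)$. Put $\hat J=C_0+\sum_l\hat C_l$ and $J=C_0+\sum_lC_l$. The IJ covariance estimate is
\begin{equation}\label{eq:est}
\hat\Sigma=\hat J^\top\hat J-\sum_l\frac{w_l-1}{B}\,\hat\zeta_l ,
\end{equation}
read as $J^\top J$ when $B=\infty$. The subtracted term goes back to \cite{whe}. It is the one called ranger's correction in \cite{gzh}, with the known variance of the inbag counts in place of their sample variance. It is usually motivated by treating counts and predictions as independent. We will not need that assumption.

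\subsection{Accuracy of the Covariance Estimate}

We measure error by $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F$. When this tends to zero, $\hat\Sigma$ is eventually positive definite and the variances of all linear contrasts are estimated with uniformly vanishing relative error.

Let $g(z)=\EE[D^\circ\mid Z_1=z]-\mu$ and $s_{l,j}=(\EE|\Sigma^{-1/2}(T_l-\EE T_l)|^j)^{1/j}$. Let $\lambda$ be the smallest number such that $\Sigma^{-1/2}\nabla\eta$ is bounded by $n\lambda$ and is $n\lambda$-Lipschitz on $\Theta_0$, in operator norm. Define
\[
\alpha=\big(n\,\EE|\Sigma^{-1/2}g(Z)|^4\big)^{1/2},\qquad
\delta=\lambda+\sum_lp_ls_{l,2},\qquad
\beta=\frac{\sqrt n}{B}\sum_lp_ls_{l,4}^2 ,
\]
with $\beta=0$ if $B=\infty$. These account for sampling error, nonlinearity and Monte Carlo error respectively.

\begin{thm}\label{t:upper}
Under Condition \ref{c:m}, if $\alpha+\delta+\beta\to0$ then
\[
\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F=O_p(\alpha+\delta+\beta).
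\]
\end{thm}

For the single entry considered in \cite{gzh}, the proof needs only second moments and gives a normalised form of their result under both sampling schemes.

\begin{cor}\label{cor:entry}
Take one prediction of an M-estimator satisfying Condition \ref{c:m}, with $\ell$, $\eta$ and the distribution of $Z$ fixed, and one prediction $F$ of an ideal ensemble. Let $\sigma_0^2,\sigma_1^2>0$ and $\sigma_{01}$ be their theoretical variances and covariance. If $p^2\var(T)/\var(F)\to0$, then $C_0^\top C-\sigma_{01}=o_p(\sigma_0\sigma_1)$.
\end{cor}

In the customary notation for sampling without replacement, $\var(T)=\zeta_{k,k}$ and $\var(F)\ge k^2\zeta_{1,k}/n$. The hypothesis therefore follows from the condition $\zeta_{k,k}/(n\zeta_{1,k})\to0$ of \cite{pcm}, the weaker of the two used in \cite{gzh}. To display the role of $m$ we introduce a multivariate counterpart $\rho$ of the ratio $\zeta_{k,k}/(k\zeta_{1,k})$.

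\begin{cond}\label{c:rho}
With $k=\max_lk_l$, a constant $K$ and some $\rho=\rho_n\ge1$,
\[
\max_lp_ls_{l,4}^2\le K\rho m,\qquad \alpha^2\le Km(m+\rho k)/n,\qquad \lambda^2\le Km/n .
\]
\end{cond}

Under this condition $\alpha+\delta+\beta\lesssim\varepsilon_n$, where
\begin{equation}\label{eq:rate}
\varepsilon_n=\frac m{\sqrt n}+\sqrt{\frac{\rho km}{n}}+\frac{\rho m\sqrt n}{B}.
\end{equation}
The term $\rho k$ in the bound on $\alpha^2$ accommodates local learners, for which a small fraction of the data influences each prediction. The following forests are an example.

\begin{prop}\label{p:forest}
Let $Z=(X,Y)$ with $|Y|\le1$ and $\var(Y\mid X)\ge c>0$. Subsample without replacement, draw each tree's partition independently of the data, and predict by the leaf average (zero in an empty leaf). Suppose the leaf containing the query point $x_j$ always has probability at least $c/k$ and lies in a set $\mathcal A_j$ of probability at most $c'/k$, where $\mathcal A_1,\dots,\mathcal A_m$ are disjoint. Then the forest satisfies Condition \ref{c:rho} with $\rho=1$.

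If $m=o(k)$, so does its difference from any M-estimator that satisfies Condition \ref{c:m} with $\EE\gamma^4=O(1)$ and has uniformly bounded and Lipschitz gradients $\nabla\eta_j$.
\end{prop}

With $k\asymp\sqrt n$, for instance, the covariance of such a difference is estimated consistently when $m=o(\sqrt n)$ and $B\gg m\sqrt n$.

\subsection{Optimality of the IJ}

None of the terms in \eqref{eq:rate} can be reduced by a better bias correction or by a different estimate.

\begin{thm}\label{t:lower}
There are absolute constants $c>0$ and $K$ with the following property. Fix either sampling scheme, $m\ge2$, $k\ge2$, $B\le\infty$ and $1\le\rho\le\min(n/k,\,kB/n)$.
\begin{enumerate}
\item[(a)] For every estimate $\tilde\Sigma$ computed from the data, the subsamples and the predictions $T_b$, there are a distribution and a combination satisfying Conditions \ref{c:m} and \ref{c:rho} for which
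\[
P\big(\|\Sigma^{-1/2}\tilde\Sigma\Sigma^{-1/2}-I\|_F\ge c\min(1,\varepsilon_n)\big)\ge1/8 .
\]
\item[(b)] With $\sqrt{\rho km/n}$ in place of $\varepsilon_n$, the same holds in operator norm, even if the base learner is known.
\end{enumerate}
The combinations consist of one ensemble and at most one sample mean.
\end{thm}

The restriction $\rho\le kB/n$ keeps Monte Carlo variance from dominating the predictions. The error in (b) occurs in the covariances between the M-estimator and the ensemble. So a H\'ajek-type condition cannot be dropped from a uniform consistency statement, and it necessarily becomes $m$ times stronger at $m$ query points.

\section{Model Comparisons}\label{sec:comp}

We now test $\mu=\mu_0$. For a comparison, $D$ is the difference between two models and $\mu_0=0$. We call a statistic $Q$ \emph{calibrated} if $\sup_t|P(Q\le t)-P(\chi^2_m\le t)|\to0$. Statistics may be defined arbitrarily when a covariance estimate is not positive definite.

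\subsection{The Plug-in Test Statistic}

The statistic of \cite{gzh} is $Q=(D-\mu_0)^\top\hat\Sigma^{-1}(D-\mu_0)$. Because $D$ and $\hat\Sigma$ come from the same data, Theorem \ref{t:upper} does not by itself calibrate $Q$ when $m$ grows.

\begin{thm}\label{t:test}
Suppose $\mu=\mu_0$ and $m^2=o(n)$.
\begin{enumerate}
\item[(a)] Assume Conditions \ref{c:m} and \ref{c:rho}, and either $B=\infty$ or $\rho m^2(\sqrt n+n/\min_lk_l)=o(B)$. If $\rho km^{3/2}=o(n)$, then $Q$ is calibrated.
\item[(b)] For any sequences $m\to\infty$, $k\ge2$ and $\rho\ge1$ with $\rho km=o(n)$, there is an ideal ensemble, sampled with replacement and satisfying Condition \ref{c:rho}, for which
\[
\frac{Q-m}{\sqrt{2m}}=G_n+\big(2\sqrt2+o_p(1)\big)\frac{\rho km^{3/2}}{n},\qquad G_n\xrightarrow{d}N(0,1).
\]
\end{enumerate}
\end{thm}

The threshold on $m$ in (a) is therefore sharp. In (b) we have $\varepsilon_n\to0$, yet a true null is rejected with probability tending to one as soon as $\rho km^{3/2}/n\to\infty$.

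\subsection{A Cross-fitted Test Statistic}

We can remove the dependence by cross-fitting, a device familiar from \cite{dml}. For tests on high-dimensional means, a related failure of full-sample standardisation and a leave-out remedy are studied in \cite{sz}. Split a sample of size $2n$ in half and compute $(D^{(j)},\hat\Sigma^{(j)})$ independently on half $j$, so that $\mu$ and $\Sigma$ still refer to sample size $n$. Using symmetric square roots, define
\[
Q_\times=\tfrac12\Big|(\hat\Sigma^{(2)})^{-1/2}(D^{(1)}-\mu_0)+(\hat\Sigma^{(1)})^{-1/2}(D^{(2)}-\mu_0)\Big|^2 .
\]

\begin{thm}\label{t:cross}
Under the hypotheses of Theorem \ref{t:upper}, $Q_\times$ is calibrated when $\mu=\mu_0$. The resulting test has power tending to one if $|\Sigma^{-1/2}(\mu-\mu_0)|\gg m^{1/4}+\sqrt m\,(\alpha+\delta+\beta)$.
\end{thm}

For $\rho=1$ and $k\asymp\sqrt n$, this extends the valid range from $m=o(n^{1/3})$ to $m=o(n^{1/2})$.

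\section{Discussions}\label{sec:dis}

We have shown that the IJ with a simple bias correction estimates the covariance matrix of a combination of models at the minimax rate, and we have located the number of query points at which the plug-in comparison breaks down.

Several questions remain. In operator norm we have shown only the middle term of \eqref{eq:rate} to be necessary, and the other two may be smaller under stronger tail conditions. The requirement on $B$ in Theorem \ref{t:test}(a) is only sufficient. The lower bound concerns independently drawn subsamples, and a designed collection might need fewer trees. Our tests concern expected predictions and do not address model bias. Finally, a boosting stage trained on fitted residuals is not a function of its own subsample alone, so it needs a further argument such as the negligibility condition of \cite{gzh}.

\appendix

\section{Linearising the directional derivatives}\label{a:lin}

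The estimate \eqref{eq:est} is equivariant under linear maps of the predictions. In \S\ref{a:lin}, \S\ref{a:upper} and the proof of Theorem \ref{t:test}(a) we therefore take $\Sigma=I$.

\paragraph{Two moment inequalities} For independent centred vectors $y_j$, and for $f$ with mean zero in each argument when the other is fixed, expanding the powers gives
\begin{align}
\EE\Big|\sum_jy_j\Big|^4&\le3\Big(\sum_j\EE|y_j|^2\Big)^2+\sum_j\EE|y_j|^4,\label{eq:four}\\
\EE\Big|\sum_{i\ne j}f(Z_i,Z_j)\Big|^2&\le2n^2\,\EE|f(Z_1,Z_2)|^2 .\label{eq:deg}
\end{align}

\paragraph{The inbag counts} We have $|W|^2=|N|^2-k^2/n$, which is constant without replacement. With replacement, $|N|^2$ is $k$ plus twice the number of coinciding pairs of draws, and these coincidences are pairwise independent. In both cases
\begin{equation}\label{eq:counts}
\var(|W|^2)\le2k^2/n,\qquad \EE|W|^4\le2k^2,\qquad \EE|N|^4\le5k^2 .
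\end{equation}
The coordinates of $W$ are exchangeable and sum to zero, so
\begin{equation}\label{eq:exch}
\EE WW^\top=\frac{w}{n-1}\Pi,\qquad \EE\big[|W|^2WW^\top\big]=\frac{\EE|W|^4}{n-1}\Pi .
\end{equation}
If $M=\Pi M$ is a fixed matrix with rows $M_i$, then $M^\top W$ is the sum of $k$ sampled rows, each with mean zero. With replacement, \eqref{eq:four} and $pn\ge1$ give
\begin{equation}\label{eq:rows}
\EE|M^\top W|^4\le3p^2\|M\|_F^4+p\sum_i|M_i|^4\le4p^2n\sum_i|M_i|^4 .
\end{equation}
By Theorem 4 of \cite{hoeff}, a continuous convex function of a scalar sample sum has no larger mean without replacement than with it. Since $3|x|^4=\EE(G^\top x)^4$ for a standard normal vector $G$, \eqref{eq:rows} holds for both schemes.

\begin{lem}\label{l:m}
Let $G_0$ have rows $g_0(Z_i)$. Under Condition \ref{c:m}, $|D-D^\circ|=O_p(\lambda)$ and $\|C_0-\Pi G_0\|_F=O_p(\lambda)$, and $\Pi C_0=C_0$ with probability tending to one.
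\end{lem}

\begin{proof}
With probability tending to one $\hat\theta$ is interior to $\Theta_0$ and solves the score equation, which gives $\Pi C_0=C_0$. On the segment from $\theta_0$ to $\hat\theta$ the empirical Hessian is $\mathcal H+O_p(n^{-1/2}+|\hat\theta-\theta_0|)$. Expanding the score equation gives first $|\hat\theta-\theta_0|=O_p(n^{-1/2})$ and then
\[
\hat\theta-\theta_0=-\mathcal H^{-1}n^{-1}\sum_i\nabla\ell(\theta_0,Z_i)+O_p(n^{-1}).
\]
Taylor expansion of $\eta$ proves the first claim. Replacing the three factors of $C_{0,i}$ by their population versions one at a time gives $|C_{0,i}-g_0(Z_i)|\le O_p(\lambda n^{-1/2})\gamma(Z_i)$, with the same $O_p$ factor for every $i$. Summing squares and applying $\Pi$ proves the second.
\end{proof}

The next lemma uses the ANOVA decomposition of \cite{es}, as do \cite{wa}. We apply it with the subsample held fixed, so the behaviour of the learner on repeated observations plays no role.

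\begin{lem}\label{l:ens}
Suppose $\EE T=0$ and $s^2=\EE|T|^2<\infty$. Let $G$ have rows $G_i=\EE[F\mid Z_i]$, and let $r=C-\Pi G$. Then $\EE r=0$, $\Pi r=r$ and
\[
\EE|F|^2\le ps^2,\qquad \EE\Big|F-\sum_iG_i\Big|^2\le p^2s^2,\qquad \EE\|r\|_F^2\le3p^2s^2 .
\]
The ANOVA components of $r$ of order at least three have total mean square at most $4p^3s^2$.
\end{lem}

\begin{proof}
Fix the indices drawn and the learner's randomisation, and write $T=\sum_St_S$ for the ANOVA decomposition in $Z_1,\dots,Z_n$. Then $\sum_S\EE|t_S|^2=s^2$, and $t_S$ vanishes off the event $\mathcal E_S=\{N_i\ge1\text{ for all }i\in S\}$. Also $1_{\mathcal E_S}\le\prod_{i\in S}N_i$, and this product has mean at most $p^{|S|}$. The components of $F$ are $\EE_*t_S$, with $\EE_*t_\emptyset=0$ and $|\EE_*t_S|^2\le p^{|S|}\EE_*|t_S|^2$. This proves the two bounds on $F$.

The rows of $\EE C$ are equal by symmetry and sum to zero, so $\EE r=0$. Since $\Pi W=W$, we have $\Pi r=r$. The remaining components of $r$ are
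\[
r_{\{i\}}=\EE_*\big[(W-\Pi e_i)t_{\{i\}}^\top\big],\qquad r_S=\EE_*\big[Wt_S^\top\big]\quad(|S|\ge2).
\]
Let $|S|=j\le\min(3,k)$ and reweight the law of $N$ in proportion to $\prod_{i\in S}N_i$. Under the new law $N$ is $\one_S$ plus the counts of $k-j$ further draws, taken from all indices (with replacement) or from those outside $S$ (without). Hence $W$ has covariance at most $pI$ and mean $(1-\pi)\Pi\one_S$, where $\pi=0$ or $\pi=(k-j)/(n-j)\le p$. It follows that
\[
\big\|\EE[1_{\mathcal E_S}WW^\top]\big\|\le p^j(p+j),\qquad
\big\|\EE[1_{\mathcal E_{\{i\}}}(W-\Pi e_i)(W-\Pi e_i)^\top]\big\|\le p(p+p^2).
\]
The first bound also holds for every superset of $S$, and $t_S=0$ if $|S|>k$. Now use $\|\EE UV^\top\|_F^2\le\|\EE UU^\top\|\,\EE|V|^2$, which is the Cauchy--Schwarz inequality applied to each coordinate of $V$. We obtain $\EE\|r_S\|_F^2\le3p^2\EE|t_S|^2$ for all $S$, and $\EE\|r_S\|_F^2\le4p^3\EE|t_S|^2$ for $|S|\ge3$. Summing the orthogonal components completes the proof.
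\end{proof}

\section{Accuracy of the IJ}\label{a:upper}

\paragraph{Proof of Theorem \ref{t:upper}} Translating the base learners, we may assume $\EE T_l=0$. Let $a_i=g(Z_i)$, let $A$ have rows $a_i$, and put $L=\sum_ia_i$.

\textit{Decomposing the theoretical covariance}: The linear part $L$, the higher ANOVA components and the Monte Carlo error of $D^\circ$ are uncorrelated. With Lemma \ref{l:ens} this gives positive semidefinite matrices satisfying
\begin{equation}\label{eq:dec}
I=\Sigma_1+\Sigma_2+\Sigma_3,\qquad \Sigma_1=n\EE a_1a_1^\top,\quad \tr\Sigma_2\le\delta^2,\quad \Sigma_3=B^{-1}\sum_l\EE\zeta_l .
\end{equation}

\textit{The ideal estimate}: By Lemmas \ref{l:m} and \ref{l:ens}, $J=\Pi A+r$ with $\|r\|_F=O_p(\delta)$. We work on the event $\Pi r=r$, whose probability tends to one. Then
\begin{equation}\label{eq:JJ}
J^\top J=A^\top A-LL^\top/n+A^\top r+r^\top A+r^\top r .
\end{equation}
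Independence gives $\EE\|A^\top A-\Sigma_1\|_F^2\le\alpha^2$, so $\|A\|=O_p(1)$. Also $\EE|L|^2/n=\EE|a_1|^2\le\alpha$. Therefore
\begin{equation}\label{eq:ideal}
\|J^\top J-\Sigma_1\|_F=O_p(\alpha+\delta),
\end{equation}
which proves the theorem for $B=\infty$.

\textit{The covariance of the members}: Write $u_l=T_l-F_l$ and $\|u\|_*=(\EE_*|u|^4)^{1/4}$, so that $\|u_l\|_*=O_p(s_{l,4})$. Conditional independence gives $\EE_*\|\hat\zeta_l-\zeta_l\|_F\le2B^{-1/2}\|u_l\|_*^2$. We have $\zeta_l=\EE_*T_lT_l^\top-F_lF_l^\top$. The first bound of Lemma \ref{l:ens}, applied to $T_l$ and to the centred learner $T_lT_l^\top-\EE T_lT_l^\top$, gives $\|\zeta_l-\EE\zeta_l\|_F=O_p(\sqrt{p_l}\,s_{l,4}^2)$. Both $\sqrt{p_l}$ and $B^{-1/2}$ are at most $p_l\sqrt n$, so
\begin{equation}\label{eq:zeta}
\Big\|B^{-1}\sum_l\zeta_l-\Sigma_3\Big\|_F+\Big\|B^{-1}\sum_l\hat\zeta_l-\Sigma_3\Big\|_F=O_p(\beta).
\end{equation}

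\textit{The effect of the bias correction}: Fix ensembles $l$ and $l'$, possibly equal. For vector-valued functions $u$ and $v$ of the data and of one member of $l$ and $l'$ respectively, define
\[
H_{bb'}=W_{lb}^\top W_{l'b'}-w_l1\{l=l',b=b'\},\qquad \mathcal B(u,v)=B^{-2}\sum_{b,b'}H_{bb'}u_bv_{b'}^\top .
\]
By \eqref{eq:counts} and \eqref{eq:exch}, for all $b$ and $b'$,
\begin{equation}\label{eq:H}
\EE H_{bb'}^2\le2k_lk_{l'}/n .
\end{equation}
Put $C_u=\EE_*W_lu^\top$ and $Y_u=B^{-1}\sum_bW_{lb}u_b^\top-C_u$, and likewise for $v$. Lemma \ref{l:bil} below shows that
\begin{equation}\label{eq:bil}
\EE_*\big\|\mathcal B(u,v)-C_u^\top C_v-Y_u^\top C_v-C_u^\top Y_v\big\|_F\lesssim\frac{\sqrt{np_lp_{l'}}}{B}\,\|u\|_*\|v\|_* .
\end{equation}
Take $u=u_l$ and $v=u_{l'}$, and let bars denote averages over $b$. Then
\[
\hat C_l^\top\hat C_{l'}-1\{l=l'\}\frac{w_l}B\hat\zeta_l
=\mathcal B(u,v)-\bar u\,\mathcal B(1,v)-\mathcal B(u,1)\bar v^\top+\mathcal B(1,1)\bar u\bar v^\top .
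\]
Apply \eqref{eq:bil} to each of the four terms. For the constant function, $C_u=0$ and $Y_u=\bar W_l$. For $u=u_l$, we have $|\bar u|=O_p(s_{l,4})$ and $\hat C_l-C_l=Y_u-\bar W_l\bar u^\top$. The last display therefore equals $C_l^\top C_{l'}+(\hat C_l-C_l)^\top C_{l'}+C_l^\top(\hat C_{l'}-C_{l'})+O_p(\beta)$ in Frobenius norm. Summing over $l,l'$ and adding the terms involving $C_0$, we obtain
\[
\hat\Sigma=J^\top J+(\hat J-J)^\top J+J^\top(\hat J-J)+B^{-1}\sum_l\hat\zeta_l+O_p(\beta).
\]

\textit{The remaining linear term}: The matrix $J^\top(\hat C_l-C_l)$ is the error of the sample covariance of $B$ conditionally independent copies of the centred pair $(J^\top W_l,u_l)$. Its conditional mean norm is thus at most $2B^{-1/2}\|J^\top W_l\|_*\|u_l\|_*$. The triangle inequality gives $(\sum_i|J_i|^4)^{1/4}\le2(\sum_i|a_i|^4)^{1/4}+\|r\|_F$. By \eqref{eq:rows}, $\|J^\top W_l\|_*^2=O_p\big(p_l\sqrt n(\alpha+\delta^2)\big)$. Together with \eqref{eq:zeta} this yields
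\begin{equation}\label{eq:mc}
\|\hat\Sigma-J^\top J-\Sigma_3\|_F=O_p\Big(\beta+\sqrt{\beta(\alpha+\delta^2)}\Big).
\end{equation}
The theorem follows from \eqref{eq:dec}, \eqref{eq:ideal} and \eqref{eq:mc}.\qed

\begin{lem}\label{l:bil}
Inequality \eqref{eq:bil} is valid with an absolute constant.
\end{lem}

\begin{proof}
By \eqref{eq:H} and H\"older's inequality, the terms of $\mathcal B$ with $b=b'$ satisfy the bound. For the others write $W=W_{l1}$, $W'=W_{l'2}$ and $h=(W^\top W')u_1v_2^\top$. Restricting to $W,W'\ne0$, the Cauchy--Schwarz inequality, \eqref{eq:exch} and \eqref{eq:counts} give
\begin{align*}
\EE_*\|h\|_F^2&\le\Big(\EE_*(W^\top W')^2|u_1|^4\tfrac{|W'|^2}{|W|^2}\Big)^{1/2}\Big(\EE_*(W^\top W')^2|v_2|^4\tfrac{|W|^2}{|W'|^2}\Big)^{1/2}\\
&\le\frac{2k_lk_{l'}}{n-1}\|u\|_*^2\|v\|_*^2 .
\end{align*}
With $X_b=W_{lb}u_b^\top-C_u$ and $X_b'=W_{l'b}v_b^\top-C_v$, the terms with $b\ne b'$ sum to
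\[
(1-B^{-1})\big[C_u^\top C_v+Y_u^\top C_v+C_u^\top Y_v\big]+B^{-2}\sum_{b\ne b'}X_b^\top X'_{b'} .
\]
The matrices $C_u^\top C_v$, $X_1^\top C_v$, $C_u^\top X_2'$ and $X_1^\top X_2'$ are the ANOVA components of $h$ given the data, so each has mean square at most $\EE_*\|h\|_F^2$. Hence $B^{-1}$ times the bracket satisfies the bound. So does the last sum, by \eqref{eq:deg} with $B$ in place of $n$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor:entry}} Scale each prediction to have theoretical variance one. Then $\lambda=O(n^{-1/2})$ and $p^2\var(T)\to0$, while $|G_0|$ and $|G|$ are $O_p(1)$. Lemmas \ref{l:m} and \ref{l:ens} give $C_0^\top C=\sum_ig_0(Z_i)G_i+o_p(1)$. The variable $\sqrt n\,g_0(Z_1)$ has a fixed square-integrable law and $\sqrt n\,G_1$ is bounded in $L^2$. Their product is therefore uniformly integrable, with mean $\sigma_{01}$, and the weak law for triangular arrays applies.\qed

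\paragraph{Proof of Proposition \ref{p:forest}} We return to the original scale. Disjointness gives $m\le k/c$. For the forest $g=pt$, where $t(z)$ is the centred mean of $T$ given that the first observation drawn is $z=(x,y)$. Replacing an observation changes the prediction at $x_j$ only if the old or the new one lies in $\mathcal A_j$. Thus $|t_j(z)|\le2(1\{x\in\mathcal A_j\}+c'/k)$ and $\EE|t(Z)|^4\lesssim m/k$.

Next, $t_j(x,y)$ is $\omega_j(x)y$ plus a function of $x$, where $\omega_j$ vanishes off $\mathcal A_j$. The number $k\EE\omega_j(X)$ is the probability that the leaf is nonempty, which is at least $1-e^{-c}$. By Cauchy--Schwarz $\EE\omega_j^2\gtrsim1/k$. So $\cov(t)\succeq\EE\cov(t\mid X)\succeq c''I/k$ for some $c''>0$, and $\Sigma\succeq n\cov(g)\succeq c''pI$. It follows that $ps_4^2\lesssim m$ and $\alpha^2\lesssim np^2m/k=mk/n$.

For the M-estimator, $\|n\cov(g_0)\|\lesssim m/n=o(p)$, so the lower bound on $\Sigma$ persists with a smaller constant. Its contribution to $\alpha^2$ is $O(m^2/(k^2n))$, and $\lambda^2\lesssim m/(kn)$.\qed

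\section{Lower bounds}\label{a:lower}

We prove Theorem \ref{t:lower} with one family of problems for each term of \eqref{eq:rate}.

\paragraph{Reduction to a hypercube} We use Assouad's lemma in the following form [\cite{tsy}, Chapter 2]. Let experiments be indexed by $\sigma\in\{-1,1\}^d$, with total variation distance at most $1/2$ between neighbours. If $\sigma$ is uniform, any estimate of it has expected Hamming error $d_H$ at least $d/4$. Since $d_H\le d$, it follows that $P(d_H\ge d/8)\ge1/7$.

Suppose further that $n\Sigma_\sigma$ and $n\Sigma_{\sigma'}$ are always at least $t\sqrt{d_H(\sigma,\sigma')}$ apart in the chosen norm, and that $\|n\Sigma_\sigma\|\lesssim1$. Estimating $\sigma$ by the $\Sigma_\sigma$ nearest to $\tilde\Sigma$ shows that the relative error of $\tilde\Sigma$ is $\gtrsim t\sqrt d$ with probability at least $1/7$.

We bound total variation by Pinsker's inequality and the following fact. If $S,S'\succeq\kappa I$, then
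\begin{equation}\label{eq:kl}
\mathrm{KL}\big(N(0,S),N(0,S')\big)\le\tfrac12\tr\big[(S'^{-1}-S^{-1})(S-S')\big]\le\|S-S'\|_F^2/(2\kappa^2).
\end{equation}
Below, $c_0\le1/2$ is a sufficiently small absolute constant.

\paragraph{The sampling term} This is the standard construction for covariance matrices [see \cite{czz}]. Let $d=m(m-1)/2$ and let $\Gamma_\sigma$ be symmetric, with unit diagonal and the entries of $t\sigma$ above it. If $t\le c_0/m$, then $I/2\preceq\Gamma_\sigma\preceq3I/2$. Let $Z\sim N(0,\Gamma_\sigma)$ and let $T$ be the subsample mean. Then $n\Sigma_\sigma=(1+nw/(k^2B))\Gamma_\sigma$, and the scalar factor lies in $[1,2]$. Condition \ref{c:rho} holds because $g(z)=z/n$ and, by \eqref{eq:counts}, $\EE|T|^4\lesssim m^2/k^2$. Neighbours have divergence $\lesssim nt^2$. Taking $t=c_0\min(1/m,n^{-1/2})$ gives a lower bound of order $\min(1,m/\sqrt n)$.

\paragraph{The nonlinearity term} Split the $k$ draws into the first $\lfloor k/2\rfloor$ and the rest. Denote averages over the two parts by one and two primes, and let $u,v\in\RR^n$ be the corresponding vectors of weights. Their norms are independent with replacement and constant without it, so \eqref{eq:counts} gives
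\begin{equation}\label{eq:uv}
\EE|u|^4+\EE|v|^4\lesssim k^{-2},\qquad \EE|u|^4|v|^4\lesssim k^{-4}.
\end{equation}
Put $\tau=\sqrt{\rho k}\le\sqrt n$ and $d=m-1$. Let $Z=(X,Y)$ with $Y=\nu+\xi$, where $X\sim N(0,1)$ and $\xi\sim N(0,I_d)$ are independent. Take $\nu=t\sigma/\tau$ with $t=c_0\min(m^{-1/2},\tau n^{-1/2})$, so that $\tau|\nu|\le1$. The combination is $D=(\bar X,\hat F)$, where $\bar X$ is the sample mean and the base learner is
\[
T=\bar Y'(1+\tau\bar X'')=\nu+\bar\xi'+\tau\nu\bar X''+\tau\bar\xi'\bar X'' .
\]
Given the draws, $\bar\xi'$ and $\bar X''$ are independent centred normals with variances $|u|^2I$ and $|v|^2$. By \eqref{eq:uv}, $\|\cov T\|\lesssim\rho/k$ and $\EE|T-\nu|^4\lesssim\rho^2m^2/k^2$.

The ideal ensemble is $F=\nu+\bar\xi+\tau\nu\bar X+\tau R$, where $R=\bar\xi\bar X$ with replacement and $R=\sum_{i\ne j}\xi_iX_j/(n(n-1))$ without. In both cases $R$ is uncorrelated with $(\bar X,\bar\xi)$ and $\cov R\preceq2I/n^2$. Since $\rho/(kB)\le1/n$, we get $\|n\Sigma\|\lesssim1$. For $x=(x_0,x')$ we also have
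\[
n\,x^\top\Sigma x\ge|x'|^2+(x_0+\tau\nu^\top x')^2\ge|x|^2/3 .
\]
Finally $ng(Z)=(X,\ \xi+\tau\nu X+\tau\xi X/n)$, with the last summand absent without replacement. Hence $\alpha^2\lesssim m^2/n$. Since $\lambda^2\le3/n$, both conditions hold.

The base learner does not depend on $\sigma$, so the divergence between neighbours is that of the data, $2nt^2/\tau^2\le2c_0^2$. The off-diagonal block of $n\Sigma$ is $n\cov(\hat F,\bar X)=\tau\nu=t\sigma$, which gives the required separation in operator norm. As $t\sqrt d\gtrsim\min(1,\sqrt{\rho km/n})$, this proves (b).

\paragraph{The Monte Carlo term} Let $B<\infty$, and take $\Gamma_\sigma$ as above with $t=c_0\min(1/m,\rho\sqrt n/B)$. Put $\Omega_\sigma=2\rho I-(w/k)\Gamma_\sigma\succeq\rho I/2$. Let $Z$ be uniform on $\{1,\dots,M\}$ and let
\[
T=k^{-1}\sum_iN_ih(Z_i)+k^{-1/2}\Omega_\sigma^{1/2}\omega ,
\]
where $\omega\sim N(0,I_m)$ is the learner's randomisation. We place a prior on the learner by drawing $h(1),\dots,h(M)$ independently from $N(0,\Gamma_\sigma)$.

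Let $M\to\infty$ with all else fixed. Given $h$, the moments of $h(Z)$ up to order four converge almost surely to those of $N(0,\Gamma_\sigma)$. Thus $\Sigma$ converges to
\[
\Sigma_\sigma=\Big(\frac1n+\frac w{k^2B}\Big)\Gamma_\sigma+\frac{\Omega_\sigma}{kB}=\frac{\Gamma_\sigma}n+\frac{2\rho}{kB}I ,
\]
and the eigenvalues of $n\Sigma_\sigma$ lie in $[1/2,7/2]$. The limits of $\alpha^2$ and $\EE|T-\EE T|^4$ are $\lesssim m^2/n$ and $\lesssim\rho^2m^2/k^2$. So Condition \ref{c:rho} holds with prior probability tending to one.

The $Z_i$ are also distinct with probability tending to one, and in that case the $h(Z_i)$ are i.i.d.\ normal under the prior. Reveal their average $\bar h$, at a cost of $O(t^2)$ in divergence. We have
\[
\sqrt k\,(T_b-\bar h)=k^{-1/2}\sum_iW_{b,i}h(Z_i)+\Omega_\sigma^{1/2}\omega_b .
\]
Given the data and the subsamples, these vectors are jointly normal and centred. They are independent of $\bar h$ because $\one^\top W_b=0$. With $H=(H_{bb'})$ as in \eqref{eq:H}, their covariance is
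\[
k^{-1}(H+wI_B)\otimes\Gamma_\sigma+I_B\otimes\Omega_\sigma=k^{-1}H\otimes\Gamma_\sigma+2\rho I .
\]
The left side is at least $\rho I/2$, since $H+wI_B$ is a Gram matrix. By \eqref{eq:kl} and \eqref{eq:H}, neighbours have divergence
\[
\lesssim t^2\Big(1+\frac{\EE\|H\|_F^2}{k^2\rho^2}\Big)\lesssim t^2\Big(1+\frac{B^2}{n\rho^2}\Big)\lesssim c_0^2 .
\]
For large $M$ the hypercube reduction therefore applies to the mixtures over $h$, with targets $\Sigma_\sigma$. Discard the learners for which Condition \ref{c:rho} fails or $\Sigma$ is not close to $\Sigma_\sigma$; for large $M$ they have prior probability below $1/56$. Some remaining pair $(\sigma,h)$ then has relative error $\gtrsim\min(1,\rho m\sqrt n/B)$ with probability at least $1/8$. Choosing the family with the largest of the three bounds proves (a).\qed

\section{Distribution of the test statistics}\label{a:test}

Lemma \ref{l:clt} below shows that $|\Sigma^{-1/2}(D^\circ-\mu)|^2$ is calibrated. The distribution functions of $\chi^2_m/\sqrt m$, $m\ge1$, are uniformly equicontinuous, so adding $o_p(\sqrt m)$ preserves calibration.

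\paragraph{Proof of Theorem \ref{t:test}(a)} We use the notation of \S\ref{a:upper}. The hypotheses imply that $\alpha$, $\sqrt m\,\delta^2$, $m\beta$, $\sqrt m\,\lambda$, $mk/n$ and $\tr\Sigma_3\le\sum_ls_{l,2}^2/B$ all tend to zero.

\textit{Expanding the inverse}: We have $|D-\mu-L|=o_p(1)$ and $|L|=O_p(\sqrt m)$. With $\Delta=\hat\Sigma-I$, Theorem \ref{t:upper} gives
\[
Q=|L|^2-L^\top\Delta L+(\Delta L)^\top\hat\Sigma^{-1}\Delta L+o_p(\sqrt m).
\]
By \eqref{eq:dec}, \eqref{eq:JJ} and \eqref{eq:mc},
\[
\Delta=(A^\top A-\Sigma_1)+(A^\top r+r^\top A+r^\top r)+\Delta',\qquad \|\Delta'\|=o_p(m^{-1/2}).
\]

\textit{The linear part}: We can write
\[
(A^\top A-\Sigma_1)L=\sum_{i\ne j}(a_ia_i^\top-\Sigma_1/n)a_j+\sum_i|a_i|^2a_i-\Sigma_1L/n .
\]
The first sum has mean square at most $2\alpha^2$, by \eqref{eq:deg} and $\EE a_ja_j^\top\preceq I/n$. The second has norm at most $\|A\|(\sum_i|a_i|^4)^{1/2}=O_p(\alpha)$. So the whole vector is $o_p(1)$.

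\textit{The nonlinear part}: It follows that $|\Delta L|^2$ and $|rL|^2$ are $O_p(m\delta^2)+o_p(1)=o_p(\sqrt m)$. Hence
\[
Q=|L|^2-2(AL)^\top rL+o_p(\sqrt m).
\]
The middle term is $o_p(\sqrt m)$ by Lemma \ref{l:cross} below. Since $|L|^2=|D^\circ-\mu|^2+o_p(\sqrt m)$, the statistic $Q$ is calibrated.\qed

\paragraph{Proof of Theorem \ref{t:test}(b)} Let $Z\sim N(0,I_m)$ and $\tau=\sqrt{\rho k}$. Sample with replacement, split the draws as in \eqref{eq:uv}, and take
\[
T=k^{-1}\sum_iN_iZ_i+\tau(\bar Z'^\top\bar Z'')e_1 .
\]
Then $F=\bar Z+\tau|\bar Z|^2e_1$ and $\mu=\tau me_1/n$. A translation of $T$ makes the mean any prescribed $\mu_0$.

\textit{Checking Condition \ref{c:rho}}: We have $n\Sigma\succeq I$ and $ng(z)=z+\tau(|z|^2-m)e_1/n$, so $\alpha^2\lesssim m^2/n$. Given the draws, $\bar Z'^\top\bar Z''$ is a sum of $m$ i.i.d.\ products of normals. It has mean $m\,u^\top v$ and fourth central moment $\lesssim m^2|u|^4|v|^4$. Given $v$, the variable $u^\top v-1/n$ is an average of $\lfloor k/2\rfloor$ centred i.i.d.\ terms with fourth moment at most $16|v|^4/n$. Hence $\EE(u^\top v-1/n)^4\lesssim1/(nk^4)$. As $m^2=o(n)$, we obtain $\EE|T-\mu|^4\lesssim\rho^2m^2/k^2$, as required.

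\textit{Computing the statistic}: Let $M=I+2\tau e_1\bar Z^\top$. Conditioning on each draw in turn gives $\cov_*(N_i,T)=M(Z_i-\bar Z)/n$. So $\hat\Sigma=MSM^\top/n$, where $nS$ is a standard Wishart matrix with $n-1$ degrees of freedom, independent of $\bar Z$. Moreover
\[
y:=M^{-1}(F-\mu)=\bar Z-\kappa e_1,\qquad
\kappa=\frac{\tau(|\bar Z|^2+m/n)}{1+2\tau e_1^\top\bar Z}=\frac{2\tau m}{n}(1+o_p(1)).
\]
By the usual Wishart identity, $Q=ny^\top S^{-1}y$ equals $n|y|^2$ times a factor distributed as $n/\chi^2_{n-m}=1+O_p(n^{-1/2})$. Also
\[
n|y|^2=n|\bar Z|^2+n\kappa^2+O_p(\tau m/\sqrt n),
\]
where $n|\bar Z|^2\sim\chi^2_m$, $n\kappa^2=(4+o_p(1))\rho km^2/n$ and $\tau m/\sqrt n=o(\sqrt m)$. Subtracting $m$ from $Q$ and dividing by $\sqrt{2m}$ gives the claim.\qed

\paragraph{Proof of Theorem \ref{t:cross}} We need a relative perturbation bound for square roots, of the kind studied in \cite{mathias}. Let $S=\Sigma^{1/2}$ and $\hat S=\hat\Sigma^{1/2}$ have orthonormal eigenvectors $v_j$ and $\hat v_i$, with eigenvalues $d_j$ and $\hat d_i$. From $\hat S(\hat S-S)+(\hat S-S)S=\hat\Sigma-\Sigma$ we get
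\[
\big|\hat v_i^\top(I-\hat S^{-1}S)v_j\big|=\frac{|\hat v_i^\top(\hat\Sigma-\Sigma)v_j|}{\hat d_i(\hat d_i+d_j)}\le\big|\hat v_i^\top\hat S^{-1}(\hat\Sigma-\Sigma)S^{-1}v_j\big| .
\]
With $\Delta=S^{-1}\hat\Sigma S^{-1}-I$, this gives $\|\hat S^{-1}S-I\|_F\le\|(I+\Delta)^{-1}\|^{1/2}\|\Delta\|_F$. By Theorem \ref{t:upper}, $M_j=(\hat\Sigma^{(j)})^{-1/2}S-I$ therefore has Frobenius norm $O_p(\epsilon)$, where $\epsilon=\alpha+\delta+\beta$.

Let $X_j=S^{-1}(D^{\circ(j)}-\mu)$, which is within $o_p(1)$ of $S^{-1}(D^{(j)}-\mu)$ by Lemma \ref{l:m}. Independence of the halves gives $\EE[|M_2X_1|^2\mid M_2]=\|M_2\|_F^2$, and likewise with the indices exchanged. Put $X=(X_1+X_2)/\sqrt2$ and $h=S^{-1}(\mu-\mu_0)$. Then $Q_\times$ is the squared norm of a vector within $O_p(\epsilon|h|)+o_p(1)$ of $X+\sqrt2h$. Since $h^\top X=O_p(|h|)$,
\[
Q_\times=|X|^2+(2+o_p(1))|h|^2+O_p\big(|h|+\epsilon\sqrt m\,|h|\big)+o_p(\sqrt m).
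\]
By Lemma \ref{l:clt}, $|X|^2$ is calibrated, and both claims follow.\qed

\begin{lem}\label{l:cross}
Under the hypotheses of Theorem \ref{t:test}(a), $(AL)^\top rL=o_p(\sqrt m)$.
\end{lem}

\begin{proof}
\textit{Reduction to orders one and two}: Any part $r'$ of $r$ contributes at most $\|A\||L|^2\|r'\|_F$. For the M-estimator this is $O_p(m\lambda)$. For the ensemble components of order at least three it is $O_p(m\delta\sqrt{k/n})$, by Lemma \ref{l:ens}. Both are $o_p(\sqrt m)$.

In each remaining component $r_S$, the rows outside $S$ are equal by symmetry. Subtracting that common row leaves a matrix $r_S'$ supported on $S$ with $\Pi r_S'=r_S$, and $\|r_S'\|_F^2\le2\|r_S\|_F^2$ because $|S|\le2\le n/2$. By symmetry again, the remaining part of $r$ is $\Pi R$, where $R$ has rows
\[
R_i=\phi(Z_i)+\sum_{j\ne i}f(Z_i,Z_j),\qquad n\EE|\phi|^2+n^2\EE|f|^2\lesssim\delta^2 .
\]
Here $\phi$ is centred and $f$ has mean zero in each argument. Since $\one^\top AL=|L|^2$, dropping $\Pi$ costs at most $|L|^3\|R\|_F/\sqrt n=o_p(\sqrt m)$.

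\textit{Truncation}: With probability at least $1-\alpha^2$ all $|a_i|\le1$. Also $|\EE a_11\{|a_1|\le1\}|\le\alpha^2/n$. On this event, truncating the $a_i$ at one and recentring them changes $L$ by at most $\alpha^2$ and $A$ by at most $\alpha^2/\sqrt n$ in norm. So it changes $(AL)^\top RL$ by $o_p(\sqrt m)$. We may therefore assume $|a_i|\le2$, keeping $\EE a_i=0$, $\EE a_ia_i^\top\preceq I/n$ and $n\EE|a_i|^4\to0$.

\textit{The remaining sum}: Let $\psi(z)=(n-1)\EE[f(z,Z_1)^\top a_1]$ and $\psi_i=\psi(Z_i)$. Then
\[
R_i^\top L-\psi_i=R_i^\top a_i+\phi(Z_i)^\top\sum_{j\ne i}a_j+\sum_{\substack{j,j'\ne i\\ j\ne j'}}f(Z_i,Z_j)^\top a_{j'}+\Big(\sum_{j\ne i}f(Z_i,Z_j)^\top a_j-\psi_i\Big).
\]
The four terms have mean squares at most $4\EE|R_i|^2$, $\EE|\phi|^2$, $2n\EE|f|^2$ and $4n\EE|f|^2$; for the last three we condition on $Z_i$, and for the third we use \eqref{eq:deg}. Each bound is $O(\delta^2/n)$. By Cauchy--Schwarz these terms contribute $|AL|\,O_p(\delta)=O_p(\sqrt m\,\delta)$.

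It remains to bound $\sum_i\psi_ia_i^\top L$. Since $\EE|a_1|^2\le m/n$, we have $n\EE\psi_1^2\lesssim m\delta^2$. The vector $\nu=\EE\psi_1a_1$ satisfies $|\nu|^2\le\EE\psi_1^2/n$, and
\[
\sum_i\psi_ia_i^\top L=\sum_i\psi_i|a_i|^2+(n-1)\nu^\top L+\sum_{i\ne j}(\psi_ia_i-\nu)^\top a_j .
\]
The first term is at most $(\sum_i\psi_i^2)^{1/2}(\sum_i|a_i|^4)^{1/2}$ in absolute value. The other two have mean squares at most $n\EE\psi_1^2$ and $8n\EE\psi_1^2$. All three are $O_p(\sqrt m\,\delta)=o_p(\sqrt m)$.
\end{proof}

Limit theorems for squared norms of independent sums are given in \cite{xzw} and \cite{ps}. We use Lindeberg's replacement method to include the Monte Carlo error.

\begin{lem}\label{l:clt}
Suppose $\alpha+\delta+\beta\to0$, and let $X_1,X_2$ be independent copies of $\Sigma^{-1/2}(D^\circ-\mu)$. Then $|X_1|^2$ and $|X_1+X_2|^2/2$ are calibrated.
\end{lem}

\begin{proof}
\textit{A replacement inequality}: Let $\varphi$ and its first three derivatives be bounded, and put $\Phi(x)=\varphi(|x|^2/\sqrt m)$. Let $(y_j)$ and $(y_j')$, $j\le d$, be independent sequences of centred i.i.d.\ vectors whose sums have covariances $V,V'\preceq2I$. Suppose $d\,\EE|y_1|^4$, $d\,\EE|y_1'|^4$ and $\|V-V'\|_F^2$ are at most $\epsilon^2\le1$. We claim that for fixed $x$,
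\begin{equation}\label{eq:lind}
\Big|\EE\Phi\Big(x+\sum_jy_j\Big)-\EE\Phi\Big(x+\sum_jy_j'\Big)\Big|\lesssim\epsilon\,(1+|x|/\sqrt m)^3 .
\end{equation}
Exchange the summands one at a time. Let $y$ be the current one and let $z$ be $x$ plus the others. With $t_1=2z^\top y/\sqrt m$, $t_2=|y|^2/\sqrt m$ and derivatives taken at $|z|^2/\sqrt m$,
\[
\Phi(z+y)=\Phi(z)+\varphi'\cdot(t_1+t_2)+\tfrac12\varphi''\cdot t_1^2+O(|t_1|^3+|t_1|t_2+t_2^2).
\]
Given $z$, $t_1$ has mean zero. Between the two sequences, the means of $t_2$ differ by at most $\epsilon/d$ and those of $t_1^2$ by at most $4\epsilon|z|^2/(md)$. Cauchy--Schwarz gives $d\,\EE|z^\top y|^3\le\sqrt2\epsilon|z|^3$ and $d\,\EE|z^\top y||y|^2\le\sqrt2\epsilon|z|$. Finally $\EE|z|^3\lesssim(|x|+\sqrt m)^3$ by \eqref{eq:four}. Summing over the $d$ exchanges proves \eqref{eq:lind}.

\textit{Applying it twice}: Take $\Sigma=I$. By \eqref{eq:dec}, $X_1$ is within $O_p(\delta)$ of $L+\sum_by_b$, where $y_b=B^{-1}\sum_l(T_{lb}-F_l)$. Since $B^{-1/2}\le p_l\sqrt n$, we have $B\,\EE|y_b|^4\lesssim\beta^2$. The same bound holds for $y_b'\sim N(0,\Sigma_3/B)$, because $\EE|y_b'|^4\le3(\EE|y_b|^2)^2$. By \eqref{eq:zeta}, the hypotheses of \eqref{eq:lind} hold conditionally on the data, with probability tending to one, for some deterministic $\epsilon\to0$. Taking $x=L=O_p(\sqrt m)$ and using boundedness of $\varphi$, we may replace $\sum_by_b$ by an independent $N(0,\Sigma_3)$ vector. This step is void if $B=\infty$.

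Now condition on that vector and replace each $a_i$ by a $N(0,(I-\Sigma_3)/n)$ vector. By \eqref{eq:dec}, \eqref{eq:lind} applies with $\epsilon\lesssim\alpha+\delta^2$. The resulting sum is standard normal. Approximating indicators by translates of smooth functions $\varphi$ and using equicontinuity proves the first claim. For the second, apply the same argument after adding corresponding summands from the two copies and dividing by $\sqrt2$.
\end{proof}

\end{document}
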